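\documentclass[12pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf{E}}
\newcommand{\spR}{\mathbb{R}}
\newcommand{\spC}{\mathbb{C}}
\newcommand{\spT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
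\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Exact multi-window deconvolution of covariance matrix inverses
for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted Hankel low-rank approximation can be treated by the singular value
decomposition if its weight matrix is a convolution $\bA\ast\bB$ of positive
definite matrices. The natural weight, the inverse autocovariance matrix of the
noise, is known to have no non-trivial factorization of this kind even for a
stationary AR(1) process. We prove that the inverse of every real positive
definite $N\times N$ Toeplitz matrix is exactly a sum of
$\lfloor\log_2N\rfloor+1$ such convolutions, one for each of the window lengths
$1,2,4,\ldots$, in such a way that the row and column covariances of the noise in
every weighted trajectory matrix are bounded by an absolute constant. For systems
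of $d$ series the bound is multiplied by $d$. In stationary Gaussian noise with
any known non-singular covariance matrix, singular spectrum analysis with these
weights estimates every scalar signal of rank $r$ with Mahalanobis risk
$O(r\log^2(eN/r))$. For bounded noise covariances, a logarithmic number of terms
is necessary already for white noise. For $N\times N$ images the theorem fails:
for some stationary fields the noise bounds must add up to at least $N-2$, while
a total of $O(N\log N)$ is always attainable.
\end{abstract}

\section{Introduction}

Let $N\ge2$, $L$, $K$ and $d$ be positive integers with $N=L+K-1$. A series of
length $N$ with $d$ channels is a vector
$\bx=(x_0^\top,\ldots,x_{N-1}^\top)^\top\in\spR^{dN}$, where $x_n\in\spR^d$. The
principal case is $d=1$. The trajectory matrix $\cT_L(\bx)\in\spR^{L\times dK}$
with window length $L$ has the rows $(x_l^\top,\ldots,x_{l+K-1}^\top)$,
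$l=0,\ldots,L-1$.

Let $\bA=(a_{l,l'})$ be an $L\times L$ matrix and let $\bB=(B_{k,k'})$ consist of
$K\times K$ blocks of size $d\times d$. The convolution $\bA\ast\bB$ is the
$dN\times dN$ matrix with the blocks $\sum_{l,l'}a_{l,l'}B_{n-l,n'-l'}$, where
undefined blocks are read as zeros. Convolution is associative. Below, all
factors of convolutions are real and symmetric. If they are non-negative
definite, then expanding the trace gives
\begin{equation}\label{eq:norm}
 \|\bA^{1/2}\cT_L(\bx)\bB^{1/2}\|_F^2=\bx^\top(\bA\ast\bB)\,\bx ,
\end{equation}
see \cite[Theorem 1]{GZ} for $d=1$. Here $\|\cdot\|_F$ is the Frobenius norm.
We write $\|\cdot\|$ for the spectral norm, $\|\bx\|_\bW^2=\bx^\top\bW\bx$, and
$\bA\preceq\bA'$ if $\bA'-\bA$ is non-negative definite.

Let $\bm\xi\in\spR^{dN}$ be a stationary noise with zero mean and non-singular
covariance matrix $\Sig$; thus $\Sig$ is an arbitrary real positive definite
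block Toeplitz matrix. We call a representation
\begin{equation}\label{eq:multi}
 \Sig^{-1}=\sum_{j=0}^{m-1}\bA_j\ast\bB_j
\end{equation}
with non-negative definite factors a \emph{multi-window deconvolution}; the
window length may depend on $j$. The \emph{noise level} of a pair $(\bA,\bB)$ is
\begin{equation}\label{eq:level}
 \kappa(\bA,\bB)=\max\bigl\{\|\E\bZ\bZ^\top\|,\ \|\E\bZ^\top\bZ\|\bigr\},
 \qquad \bZ=\bA^{1/2}\cT_L(\bm\xi)\bB^{1/2}.
\end{equation}
For Gaussian noise it determines $\E\|\bZ\|^2$ up to a logarithmic factor, and so
it tells how strong a signal must be to show up among the leading singular
values. The noise levels are an essential part of the problem: the trivial
representation $\Sig^{-1}=(1)\ast\Sig^{-1}$ always exists, but it has the level
$dN$ and is of no use.

Golyandina and Zhigljavsky \cite{GZ} studied \eqref{eq:multi} with $m=1$ for
autoregressive (AR) processes and found that stationarity obstructs it. Our main
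result, Theorem~\ref{th:main}, is that for every $\Sig$ as above the identity
\eqref{eq:multi} holds with $m=\lfloor\log_2N\rfloor+1$, positive definite
factors, and all noise levels at most $34d$. No condition is imposed on the
spectrum of the noise.

Section~2 explains the origin of the problem and reviews earlier work. Section~3
contains a spectral representation of $\Sig$ and an inequality for convolutions.
In Section~4 we derive from this inequality a family of exact deconvolutions,
with closed formulas for AR($p$) models. Section~5 proves the main theorem by
finding a member of the family with bounded noise levels. Section~6 applies it to
signal estimation when $\Sig$ is known. In Section~7 we show that the logarithmic
number of terms cannot be reduced in general and that the theorem does not extend
to images. Section~8 sums up.

\section{Motivation: weights for HSLRA and SSA in coloured noise}

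Denote by $\cD_r$ the set of series all of whose trajectory matrices have rank at
most $r$. It contains the solutions of all linear recurrences of order $r$ with
scalar coefficients; these are sums of products of polynomials, exponentials and
sinusoids. Suppose that we observe $\bx=\bs+\bm\xi$ with $\bs\in\cD_r$ and
Gaussian $\bm\xi$. The maximum likelihood estimate solves the problem of Hankel
structured low-rank approximation (HSLRA)
\begin{equation}\label{eq:hslra}
 \|\bx-\by\|_\bW^2\to\min_{\by\in\cD_r},\qquad \bW=\Sig^{-1}.
\end{equation}
Singular spectrum analysis (SSA) and the Cadzow iterations \cite{Cadzow} work with
matrices instead: they truncate the singular value decomposition (SVD) of
$\bA^{1/2}\cT_L(\bx)\bB^{1/2}$ and project the result back to series. By
\eqref{eq:norm}, they use the weight $\bA\ast\bB$ in place of $\Sig^{-1}$.

For white noise these two weights can agree in a non-trivial way only with
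singular factors \cite{ZGG}. It is proved in \cite{GZ} that no symmetric factors
of sizes at least two exist for stationary AR(1) noise, and none of sizes at
least three for stationary AR(2) noise. For stationary AR($p$) noise, a diagonal
factor of size greater than $p$ is excluded there. Approximate weights are
constructed in \cite{GilZ,ZG17}. An exact match is possible with a general weight
on the entries of the trajectory matrix, but then the nearest matrix of rank $r$
is no longer given by an SVD; see the review \cite[Section 2]{GU}.

A multi-window deconvolution keeps both exactness and the SVD. Put
\begin{equation}\label{eq:Phi}
 \Phi_j(\bx)=\bA_j^{1/2}\cT_{L_j}(\bx)\bB_j^{1/2},\qquad \bZ_j=\Phi_j(\bm\xi),
\end{equation}
where $L_j$ is the size of $\bA_j$. Then \eqref{eq:multi} means that
\begin{equation}\label{eq:isom}
 \|\bx\|_\bW^2=\sum_j\|\Phi_j(\bx)\|_F^2\quad\text{for all }\bx ,
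\end{equation}
and each $\Phi_j$ maps $\cD_r$ to matrices of rank at most $r$. If the noise
levels are bounded, truncating the $m$ SVDs removes almost all of the noise.

For white noise, estimation on $\cD_r$ without separation of frequencies has been
studied through adaptive filters computed by convex programming \cite{OHJN,Ost}.
Ostrovskii \cite{Ost} obtains, with probability $1-\gamma$, a squared error of
order $(r\log(eN)+\log(1/\gamma))\log^2(er)\log(eN/r)$. He treats the ends of the
series on geometrically shrinking intervals, which is a precedent for our use of
many scales. In Section~6 we get the order $r\log^2(eN/r)+\log(1/\gamma)$ for
scalar series by SSA, in stationary Gaussian noise with any known $\Sig$.

\section{Spectral representation and convolutions of inverse autocovariance
matrices}

\subsection{A discrete spectral representation}

Let $\spT$ be the unit circle and $\bv_n(t)=(1,t,\ldots,t^{n-1})^\top$. For an
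$L\times L$ matrix $\bA$ set $g_\bA(t)=\bv_L(t)^*\bA\bv_L(t)$. The generating
function $\bv_L(t)^*\bA\bv_L(s)$ is multiplicative under convolution; in
particular, $g_{\bA\ast\bD}=g_\bA g_\bD$. Let $\chi$ be the condition number of
$\Sig$ and put $\eta=1/(N^3\chi)$. The representation in the next lemma is the
classical Szeg\H{o} quadrature, see \cite{JNT} for $d=1$.

\begin{lemma}\label{lem:nodes}
There is a family of pairs $(t_k,\bc_k)\in\spT\times\spC^d$, $k=1,\ldots,dN$,
invariant under complex conjugation, such that
\begin{equation}\label{eq:nodes}
 \Sig=\sum_{k=1}^{dN}\by_{N,k}\by_{N,k}^*,\qquad
 \by_{n,k}=\bv_n(t_k)\otimes\bc_k .
\end{equation}
If $d+1$ of the nodes $t_k$, counted with repetitions, lie within distance
$\delta$ of a point $t\in\spT$, then $\delta^2\ge\eta$.
\end{lemma}

\begin{proof}
Give $\spR^{dN}$ the inner product with matrix $\Sig$, and let $e_{n,i}$ be the
standard basis. As $\Sig$ is block Toeplitz, the shift $e_{n,i}\mapsto e_{n+1,i}$,
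$n\le N-2$, is an isometry between two subspaces. Extend it to an orthogonal
operator. The complexification of this operator has an orthonormal eigenbasis
$(f_k)$ invariant under conjugation; let $t_k$ be the eigenvalues and
$(\bc_k)_i=\langle e_{0,i},f_k\rangle$. Then
$\langle e_{n,i},f_k\rangle=t_k^n(\bc_k)_i$, and \eqref{eq:nodes} is Parseval's
identity.

For the second claim take a unit vector $(\alpha_k)$, supported on the given
$d+1$ indices, with $\sum\alpha_k\bc_k=0$. The Gram matrix of the $dN$ vectors
$\by_{N,k}$ has the same eigenvalues as $\Sig$, and $\sum_k\bc_k\bc_k^*$ is a
diagonal block of $\Sig$. Therefore
\[
 \lambda_{\min}(\Sig)\le\Bigl\|\sum_k\alpha_k\by_{N,k}\Bigr\|^2
 =\sum_{n=0}^{N-1}\Bigl\|\sum_k\alpha_k(t_k^n-t^n)\bc_k\Bigr\|^2
 \le\lambda_{\max}(\Sig)N^3\delta^2 . \qedhere
\]
\end{proof}

We fix this family from now on. Since
$\cT_L(\by_{N,k})=\bv_L(t_k)\by_{K,k}^\top$, we have
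\begin{align}
 \Sig_\bA:=\E\,\cT_L(\bm\xi)^\top\bA\,\cT_L(\bm\xi)
   &=\sum_kg_\bA(t_k)\,\by_{K,k}\by_{K,k}^*,\label{eq:right}\\
 \E\,\cT_L(\bm\xi)\,\bB\,\cT_L(\bm\xi)^\top
   &=\sum_k(\by_{K,k}^*\bB\by_{K,k})\,\bv_L(t_k)\bv_L(t_k)^*,\label{eq:left}\\
 \by_{N,k}^*(\bA\ast\bB)\by_{N,k}
   &=g_\bA(t_k)\,\by_{K,k}^*\bB\by_{K,k}.\label{eq:prod}
\end{align}
The vectors $\by_{K,k}$ span $\spC^{dK}$, so $\Sig_\bA$ is positive definite when
$\bA$ is. If $d=1$ and the noise has a spectral density $f$ with respect to the
uniform probability measure $\mu$ on $\spT$, then in the same way
\begin{equation}\label{eq:dens}
 \E\,\cT_L(\bm\xi)\,\bB\,\cT_L(\bm\xi)^\top=\int g_\bB\,\bv_L\bv_L^*\,f\,d\mu,
 \qquad \Sig_\bA=\int g_\bA\,\bv_K\bv_K^*\,f\,d\mu .
\end{equation}

\subsection{An inequality for convolutions}

By \eqref{eq:norm}, a convolution of positive definite matrices is positive
definite.

\begin{lemma}\label{lem:key}
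Let $\bA$ and $\bD$ be positive definite matrices of sizes $L$ and $\ell\le K$.
Then
\[
 \bD\ast\Sig_{\bA\ast\bD}^{-1}\preceq\Sig_\bA^{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:right} and the formula for the minimum-norm solution of a linear
system,
\begin{equation}\label{eq:var}
 \bx^\top\Sig_\bA^{-1}\bx=\min\Bigl\{\sum_k\frac{|\alpha_k|^2}{g_\bA(t_k)}:\
 \bx=\sum_k\alpha_k\by_{K,k}\Bigr\},\qquad\bx\in\spR^{dK}.
\end{equation}
Fix $\bx$ and a minimizer $(\alpha_k)$. Let $f_i(t)$ be the entries of
$\bD^{1/2}\bv_\ell(t)$, so that $\sum_i|f_i|^2=g_\bD$. The $i$-th row of
$\bD^{1/2}\cT_\ell(\bx)$ is the transpose of
$\bx^{(i)}=\sum_k\alpha_kf_i(t_k)\by_{K-\ell+1,k}$. Apply \eqref{eq:norm}, and
then \eqref{eq:var} with $\bA\ast\bD$ in place of $\bA$:
\[
 \bx^\top(\bD\ast\Sig_{\bA\ast\bD}^{-1})\bx
 =\sum_i(\bx^{(i)})^\top\Sig_{\bA\ast\bD}^{-1}\bx^{(i)}
 \le\sum_{i,k}\frac{|\alpha_k|^2|f_i(t_k)|^2}{g_\bA(t_k)g_\bD(t_k)}
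 =\bx^\top\Sig_\bA^{-1}\bx . \qedhere
\]
\end{proof}

\section{Construction of exact multi-window deconvolutions}

\subsection{General scheme}

Fix an integer $q$ with $2\le q\le N$. Set $m=\lfloor\log_qN\rfloor+1\ge2$ and
\[
 L_j=q^j,\quad K_j=N-L_j+1\quad(0\le j<m),\qquad
 \ell_j=L_j-L_{j-1}+1\quad(1\le j<m).
\]
Take positive definite matrices $\bD_j$ of sizes $\ell_j$, $1\le j<m$. Put
$\lambda=1-1/N$ and define
\begin{equation}\label{eq:scheme}
 \bA_0=(1),\quad\bA_j=\bA_{j-1}\ast\bD_j,\quad\Sig_j=\Sig_{\bA_j},\quad
 \bB_j=\lambda^j\bigl(\Sig_j^{-1}-\lambda\,\bD_{j+1}\ast\Sig_{j+1}^{-1}\bigr).
\end{equation}
For $j=m-1$ the subtracted term is omitted. Note that $\Sig_0=\Sig$. The factor
$\lambda$ serves only to make $\bB_j$ non-singular.

\begin{proposition}\label{prop:scheme}
For any choice of the $\bD_j$, the matrices $\bA_j$ and $\bB_j$ in
\eqref{eq:scheme} are positive definite and satisfy \eqref{eq:multi}. Moreover,
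$\E\bZ_j^\top\bZ_j\preceq\bI$ for all $j$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:key} gives
$\lambda^j(1-\lambda)\Sig_j^{-1}\preceq\bB_j\preceq\Sig_j^{-1}$. Hence $\bB_j$ is
positive definite and $\E\bZ_j^\top\bZ_j=\bB_j^{1/2}\Sig_j\bB_j^{1/2}\preceq\bI$.
Put $\bC_j=\bA_j\ast\Sig_j^{-1}$ for $j<m$ and $\bC_m=0$. By associativity,
\begin{equation}\label{eq:tele}
 \bA_j\ast\bB_j=\lambda^j\bC_j-\lambda^{j+1}\bC_{j+1}.
\end{equation}
These differences add up to $\bC_0=\Sig^{-1}$.
\end{proof}

It remains to control the row covariances $\E\bZ_j\bZ_j^\top$.

\subsection{AR($p$)}

For autoregressive noise of small order, multiples of the identity matrix are
already a good choice of the $\bD_j$.

\begin{corollary}\label{cor:AR}
Let $d=1$, let the noise be a stationary AR($p$) process, and take
$\bD_j=\bI/\ell_j$. Then $\Sig_j$ is the leading $K_j\times K_j$ block of $\Sig$,
the matrices $\bA_j$ are diagonal, the matrices $\bB_j$ are $(2p+1)$-diagonal, and
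$\kappa(\bA_j,\bB_j)\le q+p+1$ for all values of the autoregression coefficients.
\end{corollary}

\begin{proof}
Set $\ell_0=1$ and $K_m=0$. The matrix $\bA_j$ is diagonal, with trace one and
entries at most $1/\ell_j$. So $g_{\bA_j}=1$ on $\spT$, which identifies
$\Sig_j$. The inverse of $\Sig_j$ is $(2p+1)$-diagonal, and convolution with a
diagonal matrix preserves this property.

Let $f$ be the spectral density and $\varphi_n$ the orthonormal polynomials of
$f\,d\mu$. For $n\ge p$ the polynomial $\varphi_n$ is the normalized innovation
filter, so $|\varphi_n|^2f=1$ on $\spT$. As
$g_{\Sig_j^{-1}}=\sum_{n<K_j}|\varphi_n|^2$, we have on $\spT$
\[
 g_{\bB_j}\le\sum_{K_{j+1}\le n<K_j}|\varphi_n|^2
 +\frac1N\sum_{n<N}|\varphi_n|^2 .
\]
By \eqref{eq:dens}, each $|\varphi_n|^2$ contributes to the resulting bound for
$\E\bZ_j\bZ_j^\top$ a non-negative definite matrix of trace one. For $n\ge p$
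this matrix is $\bA_j$. The first sum has at most $(q-1)q^j\le q\ell_j$ terms, of
which at most $p$ have $n<p$. Thus $\|\E\bZ_j\bZ_j^\top\|\le q+p+1$.
\end{proof}

\section{Existence of deconvolutions with bounded noise levels for all stationary
processes}

A general Toeplitz matrix corresponds to $p=N-1$, and then the bound in
Corollary~\ref{cor:AR} is useless. We therefore adapt the $\bD_j$ to the noise.

\begin{theorem}\label{th:main}
Let $\Sig$ be a real positive definite block Toeplitz matrix with $N\times N$
blocks of size $d\times d$. Let $q$ be an integer, $2\le q\le N$, and
$m=\lfloor\log_qN\rfloor+1$. There exist positive definite matrices $\bA_j$ of
sizes $q^j$ and $\bB_j$ of sizes $d(N-q^j+1)$ such that
\[
 \Sig^{-1}=\sum_{j=0}^{m-1}\bA_j\ast\bB_j,\qquad
 \E\bZ_j^\top\bZ_j\preceq\bI,\qquad\E\bZ_j\bZ_j^\top\preceq17qd\,\bI
 \qquad(0\le j<m).
\]
They are given by \eqref{eq:scheme}, where the $\bD_j$ are obtained from identity
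matrices by at most $2q^2N^3\log(N^3\chi)$ steps of the iteration
\eqref{eq:step} below.
\end{theorem}

We prepare the proof with three lemmas. With $\bC_i$ as in \eqref{eq:tele},
define for $0\le i\le m$
\[
 \rho_{i,k}=\by_{N,k}^*\bC_i\by_{N,k},\qquad\pi_{i,k}=1-\rho_{i,k},\qquad
 n_i=\sum_k\pi_{i,k}.
\]
For $i<m$, formula \eqref{eq:prod} gives
$\rho_{i,k}=g_{\bA_i}(t_k)\by_{K_i,k}^*\Sig_i^{-1}\by_{K_i,k}$. By
\eqref{eq:right}, these numbers lie in $[0,1]$ and add up to $dK_i$. Hence
\begin{equation}\label{eq:mass}
 n_i=d(q^i-1)\quad(i<m),\qquad n_m=dN<dq^m .
\end{equation}
In particular, $n_i$ does not depend on the $\bD_j$. Introduce the unit vectors
\[
 \bu_{j,k}=g_{\bD_j}(t_k)^{-1/2}\,\bD_j^{1/2}\bv_{\ell_j}(t_k).
\]

\begin{lemma}\label{lem:reduce}
We have $\E\bZ_0\bZ_0^\top\le qd$ and, for $1\le j<m$,
\[
 \|\E\bZ_j\bZ_j^\top\|\le d+\Bigl\|\sum_k\pi_{j+1,k}\bu_{j,k}\bu_{j,k}^*\Bigr\|.
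\]
\end{lemma}

\begin{proof}
Let $\ba_{j,k}=g_{\bA_j}(t_k)^{-1/2}\bA_j^{1/2}\bv_{L_j}(t_k)$; these are unit
vectors. By \eqref{eq:left}, \eqref{eq:prod} and \eqref{eq:tele},
\[
 \E\bZ_j\bZ_j^\top
 =\sum_k\lambda^j(\rho_{j,k}-\lambda\rho_{j+1,k})\,\ba_{j,k}\ba_{j,k}^*
 \preceq\sum_k\Bigl(\pi_{j+1,k}+\frac1N\Bigr)\ba_{j,k}\ba_{j,k}^* .
\]
The terms $1/N$ contribute at most $d$ to the norm. For $j=0$ the right-hand side
equals $n_1+d=qd$.

Let $j\ge1$. The norm of $\sum_k\pi_{j+1,k}\ba_{j,k}\ba_{j,k}^*$ is the norm of
the Gram matrix of the vectors $\pi_{j+1,k}^{1/2}\ba_{j,k}$. Since generating
functions are multiplicative,
\[
 \ba_{j,k}^*\ba_{j,k'}=(\ba_{j-1,k}^*\ba_{j-1,k'})\,(\bu_{j,k}^*\bu_{j,k'}).
\]
So this Gram matrix is the entrywise product $\mathbf R\circ\mathbf G$, where
$\mathbf R\succeq0$ has unit diagonal and $\mathbf G$ is the Gram matrix of the
vectors $\pi_{j+1,k}^{1/2}\bu_{j,k}$. By Schur's product theorem,
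$\mathbf R\circ\mathbf G\preceq\|\mathbf G\|\,\mathbf R\circ\bI
=\|\mathbf G\|\,\bI$.
\end{proof}

Thus the vectors $\bu_{j,k}$ should be nearly isotropic with respect to the
weights $\pi_{j+1,k}$. For fixed weights this is the radial isotropic position of
Barthe and Forster \cite{Barthe,Forster}, which can be sought by Tyler's
iteration \cite{Tyler}. Here the weights depend on $\bD_1,\ldots,\bD_{j+1}$, so
the conditions for different $j$ are coupled. We satisfy them simultaneously by
increasing a single potential. The use of the Cauchy--Binet formula follows
\cite{Barthe}, and the count of steps follows the pattern of operator scaling
\cite{Gurvits}.

Put $\theta_i=(2q)^{-i}$ and, for $1\le j<m$,
\[
 \omega_{j,k}=\sum_{i=\max(j,2)}^m\theta_i\pi_{i,k},\qquad
 \Omega_j=\sum_k\omega_{j,k}=\sum_{i=\max(j,2)}^m\theta_in_i,\qquad
 \bM_j=\frac{\ell_j}{\Omega_j}\sum_k\omega_{j,k}\bu_{j,k}\bu_{j,k}^* .
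\]
The matrix $\bM_j$ has trace $\ell_j$, and it is real by the symmetry in
Lemma~\ref{lem:nodes}. It is positive definite, because $\omega_{j,k}\ge\theta_m$
and, by the same lemma, the nodes take at least $N\ge\ell_j$ distinct values. One
step of the iteration replaces all the $\bD_j$ at once by
\begin{equation}\label{eq:step}
 \bD_j'=\bD_j^{1/2}\bM_j^{-1}\bD_j^{1/2}.
\end{equation}
With the conventions $\bA_m=\bA_{m-1}$ and $\det\Sig_m=1$, the potential of
$\bD=(\bD_1,\ldots,\bD_{m-1})$ is
\[
 F(\bD)=\sum_{i=2}^m\theta_iF_i(\bD)
 +\sum_{j=1}^{m-1}\frac{\Omega_j}{\ell_j}\log\det\bD_j,\qquad
 F_i(\bD)=\log\det\Sig_i-\sum_k\log g_{\bA_i}(t_k).
\]
The Cauchy--Binet formula applied to \eqref{eq:right} gives
\begin{equation}\label{eq:CB}
 e^{F_i(\bD)}=\sum_{|S|=n_i}c_{i,S}\prod_{k\in S}g_{\bA_i}(t_k)^{-1},
\end{equation}
where $S\subset\{1,\ldots,dN\}$ and the coefficients $c_{i,S}\ge0$ do not depend
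on $\bD$. For $i=m$ there is one term. Normalize the terms of \eqref{eq:CB} to a
probability distribution of a random set $S$, with expectation $\E_i$. Treating
the numbers $g_{\bA_i}(t_k)$ as independent variables, we have
$\partial F_i/\partial\log g_{\bA_i}(t_k)=\rho_{i,k}-1$. Therefore $S$ contains
$k$ with probability $\pi_{i,k}$. For any other tuple $\bD'$ of positive definite
matrices,
\begin{equation}\label{eq:ratio}
 F_i(\bD')-F_i(\bD)=\log\E_i\prod_{j\le\min(i,m-1)}\ \prod_{k\in S}
 \frac{g_{\bD_j}(t_k)}{g_{\bD_j'}(t_k)} .
\end{equation}

\begin{lemma}\label{lem:gain}
If $\|\bM_j\|>2$ for some $j$, then the step \eqref{eq:step} increases $F$ by at
least $d\theta_m/4$.
\end{lemma}

\begin{proof}
For the step \eqref{eq:step} we have
$g_{\bD_j'}(t_k)/g_{\bD_j}(t_k)=\bu_{j,k}^*\bM_j^{-1}\bu_{j,k}$. Jensen's
inequality in \eqref{eq:ratio} yields
\[
 F(\bD')-F(\bD)\ge\sum_{j=1}^{m-1}\Bigl(
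 -\sum_k\omega_{j,k}\log(\bu_{j,k}^*\bM_j^{-1}\bu_{j,k})
 -\frac{\Omega_j}{\ell_j}\log\det\bM_j\Bigr).
\]
By the definition of $\bM_j$, we have
$\sum_k\omega_{j,k}\bu_{j,k}^*\bM_j^{-1}\bu_{j,k}=\Omega_j$. As $\log x\le x-1$,
the first term in the brackets is non-negative. Since $\tr\bM_j=\ell_j$, the
number $-\log\det\bM_j$ is the sum of $x-1-\log x$ over the eigenvalues $x$ of
$\bM_j$. It is non-negative, and it exceeds $1-\log2>1/4$ if $\|\bM_j\|>2$.
Finally, $\Omega_j/\ell_j\ge\theta_mdN/\ell_j\ge d\theta_m$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $\bD^0$ be the tuple of identity matrices. For every tuple $\bD$ of positive
definite matrices, $F(\bD)-F(\bD^0)\le\frac12dN\log(1/\eta)$.
\end{lemma}

\begin{proof}
Let $2\le i\le m$, $1\le j\le\min(i,m-1)$ and $|S|=n_i$. Then $n_i\ge d\ell_j$.
Indeed, this is clear for $i=m$, and for $i<m$ it follows from
$\ell_j\le q^i-q^{i-1}+1\le q^i-1$.

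Order $S$ cyclically by the arguments of the nodes. Starting from any element,
take every $d$-th element until a set $R$ of $\ell_j$ elements is formed. For any
two elements $k,k'$ of $R$, each of the two arcs between them contains at least
$d+1$ nodes, the endpoints included. Applying Lemma~\ref{lem:nodes} to the
shorter arc, we get $|t_k-t_{k'}|^2\ge\eta$. Let $\mathbf V$ be the Vandermonde
matrix with columns $\bv_{\ell_j}(t_k)$, $k\in R$. By Hadamard's inequality,
\[
 \prod_{k\in R}g_{\bD_j}(t_k)\ge\det(\mathbf V^*\bD_j\mathbf V)
 \ge\eta^{\ell_j(\ell_j-1)/2}\det\bD_j .
\]
There are $n_i$ starting elements, and every $k\in S$ belongs to $R$ for exactly
$\ell_j$ of them. Summing the logarithms, we obtain
\[
 -\sum_{k\in S}\log g_{\bD_j}(t_k)\le
 -\frac{n_i}{\ell_j}\log\det\bD_j+n_i\frac{\ell_j-1}{2}\log\frac1\eta .
\]
We have $g_{\bD^0_j}=\ell_j$ on $\spT$. Also
$\log\ell_j\le\frac12(\ell_j-1)\log(1/\eta)$, since $\log(1/\eta)\ge\log8>2$, and
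$\sum_j(\ell_j-1)<N$. Hence \eqref{eq:ratio}, applied to the pair $\bD^0,\bD$,
gives
\[
 F_i(\bD)-F_i(\bD^0)\le n_iN\log\frac1\eta
 -\sum_{j\le\min(i,m-1)}\frac{n_i}{\ell_j}\log\det\bD_j .
\]
Multiply by $\theta_i$ and sum over $i$. The determinant terms cancel those in
the definition of $F$, and $\sum_{i\ge2}\theta_in_i\le d/2$ by \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Start from $\bD^0$ and repeat \eqref{eq:step} until $\|\bM_j\|\le2$ for all $j$.
By Lemmas~\ref{lem:gain} and \ref{lem:bound}, this takes at most
$2N\log(1/\eta)/\theta_m$ steps, and $1/\theta_m\le q^{2m}\le(qN)^2$.

Consider the final tuple and let $1\le j<m$. We have
$\omega_{j,k}\ge\theta_{j+1}\pi_{j+1,k}$ and $\ell_j\ge q^j/2$, while
$\Omega_j\le2^{1-j}d$ by \eqref{eq:mass}. Therefore
\[
 \Bigl\|\sum_k\pi_{j+1,k}\bu_{j,k}\bu_{j,k}^*\Bigr\|
 \le\frac{2\Omega_j}{\theta_{j+1}\ell_j}\le16qd .
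\]
Lemma~\ref{lem:reduce} now gives $\E\bZ_j\bZ_j^\top\preceq17qd\,\bI$ for all $j$.
The other claims are contained in Proposition~\ref{prop:scheme}.
\end{proof}

\begin{remark}\label{rem:trade}
The choice $q=2$ gives noise levels at most $34d$. For a prescribed $m_0\ge2$,
the choice $q=\lfloor N^{1/m_0}\rfloor+1$ gives at most $m_0$ terms with noise
levels at most $34dN^{1/m_0}$. Linear growth in $d$ is unavoidable: in any
multi-window deconvolution,
$dN=\sum_j\E\|\bZ_j\|_F^2\le N\sum_j\kappa(\bA_j,\bB_j)$.
\end{remark}

\section{SSA and Cadzow iterations with the exact weights}

In this section $\Sig$ is known, $\bW=\Sig^{-1}$, and the weights are those of
Theorem~\ref{th:main} with $q=2$. They depend neither on the data nor on $r$. Let
$\widehat\bX_j$ be the SVD of $\Phi_j(\bx)$ truncated to its $r$ leading terms.
The multi-window SSA estimate is
\[
 \Psi(\bx)=\arg\min_{\by\in\spR^{dN}}\sum_j\|\Phi_j(\by)-\widehat\bX_j\|_F^2
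 =\Sig\sum_j\cT_{L_j}^*\bigl(\bA_j^{1/2}\widehat\bX_j\bB_j^{1/2}\bigr),
\]
where the adjoint $\cT_L^*$ is summation along block antidiagonals. As in
ordinary SSA, $\Psi(\bx)$ need not belong to $\cD_r$.

\subsection{Risk of SSA}

\begin{theorem}\label{th:risk}
Let $\bm\xi$ be Gaussian with zero mean and covariance matrix $\Sig$ as in
Theorem~\ref{th:main}. Let $1\le r\le N$, $\Lambda=\log(eN/r)$ and $0<\gamma<1$.
For every $\bs\in\spR^{dN}$, with probability at least $1-\gamma$,
\[
 \|\Psi(\bs+\bm\xi)-\bs\|_\bW\le\min_{\bs'\in\cD_r}\|\bs'-\bs\|_\bW
 +50\sqrt{dr}\,\Lambda+\sqrt{8\log(1/\gamma)} .
\]
If $\bs\in\cD_r$, then $\E\|\Psi(\bs+\bm\xi)-\bs\|_\bW^2\le2500\,dr\Lambda^2$.
\end{theorem}

\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\ldots$ denote singular values, and define the norm
\[
 \nu(\bx)=\Bigl(\sum_j\sum_{i\le2r}\sigma_i^2(\Phi_j(\bx))\Bigr)^{1/2}.
\]
We first use the standard argument for a truncated SVD, see e.g.\ \cite{BSW}.
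Let $\bs'\in\cD_r$. The matrix $\widehat\bX_j$ is at least as close to
$\Phi_j(\bs)+\bZ_j$ as $\Phi_j(\bs')$ is, so
\[
 \|\widehat\bX_j-\Phi_j(\bs)\|_F^2\le\|\Phi_j(\bs'-\bs)\|_F^2
 +2\tr\bigl(\bZ_j^\top(\widehat\bX_j-\Phi_j(\bs'))\bigr).
\]
Here $\widehat\bX_j-\Phi_j(\bs')$ has rank at most $2r$. Put
$a=(\sum_j\|\widehat\bX_j-\Phi_j(\bs)\|_F^2)^{1/2}$ and $b=\|\bs'-\bs\|_\bW$.
Summing over $j$ and using \eqref{eq:isom}, we get
$a^2\le b^2+2\nu(\bm\xi)(a+b)$. The last step in the definition of $\Psi$ is an
orthogonal projection, and so
\begin{equation}\label{eq:det}
 \|\Psi(\bs+\bm\xi)-\bs\|_\bW\le a\le b+2\nu(\bm\xi).
\end{equation}

Let $\kappa=34d$. Since $\E\|\bZ_j\|_F^2\le\kappa L_j$, the windows with
$L_j\le r$ contribute at most $2\kappa r$ to $\E\nu^2(\bm\xi)$. For the other
windows we use the non-commutative Khintchine inequality of Lust-Piquard and
Pisier. It states that, for a matrix $\bZ$ with centred jointly Gaussian entries
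and an integer $h\ge1$,
\[
 \E\tr[(\bZ\bZ^\top)^h]\le(2h-1)^h
 \max\bigl\{\tr[(\E\bZ\bZ^\top)^h],\ \tr[(\E\bZ^\top\bZ)^h]\bigr\};
\]
see \cite[Section 3]{vH}, applied to the symmetric dilation of $\bZ$. For $\bZ_j$
both traces are at most $\kappa^{h-1}\E\|\bZ_j\|_F^2\le\kappa^hN$. With
$h=\lfloor\Lambda\rfloor$, the inequalities of H\"older and Jensen give
\[
 \E\sum_{i\le r}\sigma_i^2(\bZ_j)\le(2h-1)\kappa r(N/r)^{1/h}
 \le2e\kappa r\Lambda .
\]
At most $\log_2(2N/r)\le\Lambda/\log2$ windows have $L_j>r$. Hence
\[
 \E\nu^2(\bm\xi)\le(2+4e/\log2)\kappa r\Lambda^2\le625\,dr\Lambda^2 .
\]
Together with \eqref{eq:det} this proves the last claim. By \eqref{eq:isom},
$\nu(\bx)\le\|\bx\|_\bW$, so $\nu(\bm\xi)$ is a $1$-Lipschitz function of the
standard Gaussian vector $\bW^{1/2}\bm\xi$. By Gaussian concentration, with
probability at least $1-\gamma$,
\begin{equation}\label{eq:tau}
 \nu(\bm\xi)\le\tau_\gamma:=25\sqrt{dr}\,\Lambda+\sqrt{2\log(1/\gamma)} .
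\end{equation}
Substituting this into \eqref{eq:det} proves the first claim.
\end{proof}

\begin{remark}
For every $\Sig$, the bound is minimax up to $O(\Lambda^2)$, and up to
$O(\Lambda)$ when $d=1$ and $r\ge2$. Indeed, $\cD_r$ contains the
$dr$-dimensional space of polynomial series of degree less than $r$, so the
minimax risk is at least $dr$. Further, by \eqref{eq:nodes} the vectors
$\by_{N,k}$ are $\bW$-orthonormal. Their real and imaginary parts give a real
$\bW$-orthonormal basis lying in $\cD_2$. So $\cD_r$ contains all
$\lfloor r/2\rfloor$-sparse vectors in this basis. For $r\ge2$ their minimax risk
is at least $cr\Lambda$ with an absolute constant $c>0$ \cite{BM}.
\end{remark}

\begin{remark}
It was suggested in \cite{GZ} to use weighted SVDs in Monte Carlo SSA \cite{AS},
that is, for detecting a signal in coloured noise. Under the assumptions of
Theorem~\ref{th:risk}, reject the hypothesis $\bs=0$ when $\nu(\bx)>\tau_\gamma$.
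On $\cD_r$ we have $\nu(\bs)=\|\bs\|_\bW$. By \eqref{eq:tau}, both error
probabilities are at most $\gamma$ for all $\bs\in\cD_r$ with
$\|\bs\|_\bW>2\tau_\gamma$.
\end{remark}

\subsection{Efficiency of the Cadzow iterations for small noise}

The iterates $\Psi^k$ are the multi-window Cadzow iterations. Because
\eqref{eq:isom} is an equality, the usual linearization of alternating
projections \cite{AC,LM} leads to the projector associated with
\eqref{eq:hslra}.

Let $d=1$ and $s_n=\sum_{i=1}^r\beta_iz_i^n$, where the $z_i$ are distinct, all
$\beta_iz_i\ne0$, and the pairs $(\beta_i,z_i)$ form a set invariant under
conjugation. The tangent space $T$ of this model consists of the real series in
the span of $(z_i^n)$ and $(nz_i^n)$, $i\le r$; cf.\ \cite{ZG18}. Let $\mathbf P$
be the $\bW$-orthogonal projector onto $T$. For Gaussian noise
$\varepsilon\bm\xi$, the covariance matrix of $\varepsilon\mathbf P\bm\xi$ is the
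Cram\'er--Rao bound for estimating $\bs$.

\begin{proposition}
For such a signal with $3r\le N$, and every $\bm\xi\in\spR^N$,
\[
 \lim_{k\to\infty}\ \lim_{\varepsilon\to0}\
 \frac{\Psi^k(\bs+\varepsilon\bm\xi)-\bs}{\varepsilon}=\mathbf P\bm\xi .
\]
\end{proposition}

\begin{proof}
Call $j$ active if $\min(L_j,K_j)>r$. The index with $r<2^j\le2r$ is active. For
an inactive $j$ the truncation is the identity map. For an active $j$ the matrix
$\Phi_j(\bs)$ has rank exactly $r$, since the weights are non-singular. The
truncation is differentiable there, and its derivative is the orthogonal
projector onto the tangent space of the manifold of matrices of rank $r$
\cite{LM}. This space consists of all $\bY$ with $\ba^\top\bY\mathbf b=0$ for
$\ba$ and $\mathbf b$ in the left and right kernels of $\Phi_j(\bs)$.

We have $\Psi(\bs)=\bs$. By \eqref{eq:isom}, the derivative $\mathbf Q$ of $\Psi$
at $\bs$ is the compression of an orthogonal projector by an isometry. So
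$\mathbf Q$ is $\bW$-self-adjoint with spectrum in $[0,1]$, and
$\mathbf Q\by=\by$ if and only if $\Phi_j(\by)$ is tangent for all active $j$.

Identify vectors with polynomials. For an active $j$, the left and right kernels
of $\cT_{L_j}(\bs)$ are the multiples of $\prod_i(t-z_i)$ of degrees less than
$L_j$ and $K_j$. Tangency therefore means that $\by$ annihilates all multiples of
$\prod_i(t-z_i)^2$ of degree less than $N$, that is, $\by\in T$. Hence
$\mathbf Q^k\to\mathbf P$, and the chain rule completes the proof.
\end{proof}

\section{Non-existence of deconvolutions with small noise levels for few windows
and for images}

The bounds of this section allow arbitrary window sizes and arbitrary
non-negative definite factors. They use only the inequality
\begin{equation}\label{eq:cover}
 \Sig^{-1}\preceq\sum_{j=0}^{m-1}\bA_j\ast\bB_j ,
\end{equation}
so after rescaling they also apply to approximate deconvolutions. We write
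$\kappa_j=\kappa(\bA_j,\bB_j)$.

\subsection{The number of windows}

\begin{theorem}\label{th:lower}
Let $d=1$, let $\Sig$ have condition number $\chi$, and let \eqref{eq:cover}
hold. Then
\[
 \sum_j\kappa_j\ge\frac{\log N}{32\chi},\qquad\text{and}\qquad
 \max_j\kappa_j\ge\frac{N^{1/(6m)}}{16\chi}\quad\text{if }\ 6m\le\log N .
\]
\end{theorem}

For white noise, and for any fixed stationary AR($p$) process, $\chi$ is bounded
in $N$. In these cases the sum of the noise levels in Theorem~\ref{th:main} with
$q=2$ has the optimal order $\log N$, and the exponent in Remark~\ref{rem:trade}
is optimal up to a constant factor.

For a non-negative function $\psi$ on the unit disc and $\varepsilon>0$, put
\[
 J_\varepsilon(\psi)=\int_0^1\!\int_\spT
 \bigl(\delta\,\psi(\sqrt{1-\delta}\;t)\bigr)^\varepsilon\,d\mu(t)\,
 \frac{d\delta}{\delta}.
\]

\begin{lemma}\label{lem:disc}
Let $d=1$. If a pair $(\bA,\bB)$ has noise level at most $\kappa$ for the
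covariance matrix $\bI$, then
$J_\varepsilon(g_\bA g_\bB)\le2(16\kappa)^\varepsilon/\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $\bA,\bB\ne0$ and, by scaling, that $\kappa=1/4$. Put
$\psi=g_\bA g_\bB$. On $\spT$ this is a non-zero trigonometric polynomial, so
$\log\psi$ is integrable.

Fix $z$ with $\delta=1-|z|^2>0$. Let $f_1(t)=\ba^*\bA^{1/2}\bv_L(t)$, where the
unit vector $\ba$ is chosen so that $|f_1(z)|^2=g_\bA(z)$. Then $|f_1|^2\le g_\bA$
everywhere, and $\int|f_1|^2g_\bB\,d\mu\le1/4$ by \eqref{eq:dens}. Define $f_2$ in
the same way from $\bB$. By the Cauchy--Schwarz inequality, the function
$w=|f_1f_2|\sqrt\psi$ satisfies $\int w\,d\mu\le1/4$. Almost everywhere on $\spT$,
\[
 \delta|f_1f_2|^2\le\min\Bigl\{\delta\psi,\frac{(\delta w)^2}{\delta\psi}\Bigr\}
 \le(1+\delta w)^2e^{-|\log(\delta\psi)|}.
\]
The Poisson kernel $P_z$ is at most $4/\delta$, so
$\int\log(1+\delta w)P_z\,d\mu\le\log2$ by concavity. As $\log|f_1f_2|$ is
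subharmonic and $|f_1f_2|^2(z)=\psi(z)$, we obtain
\[
 \delta\psi(z)\le4\exp\Bigl(-\int|\log(\delta\psi)|\,P_z\,d\mu\Bigr).
\]
By Jensen's inequality,
$(\delta\psi(z))^\varepsilon\le4^\varepsilon
\int e^{-\varepsilon|\log(\delta\psi)|}P_z\,d\mu$.
Averaging over the argument of $z$ replaces $P_z$ by $1$. It remains to integrate
in $\delta$, using
$\int_0^\infty e^{-\varepsilon|\log(\delta x)|}\,d\delta/\delta=2/\varepsilon$
for $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Rescale $\Sig$ and the $\bB_j$ so that $\bI\preceq\Sig\preceq\chi\bI$, keeping the
$\kappa_j$ unchanged. The noise level is monotone in the covariance matrix, so
Lemma~\ref{lem:disc} applies to $(\bA_j,\bB_j)$ with $\kappa=\kappa_j$. By
\eqref{eq:cover}, for $\delta=1-|z|^2$,
\[
 \sum_j\delta\,g_{\bA_j}(z)g_{\bB_j}(z)\ge\bigl(1-(1-\delta)^N\bigr)/\chi .
\]
For $0<\varepsilon\le1$ the function $x^\varepsilon$ is subadditive, and it is at
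least $x$ on $[0,1]$. Therefore
\[
 \frac2\varepsilon\sum_j(16\chi\kappa_j)^\varepsilon
 \ge\int_0^1\frac{1-(1-\delta)^N}{\delta}\,d\delta
 =\sum_{n=1}^N\frac1n\ge\log N .
\]
The two claims follow by taking $\varepsilon=1$ and $\varepsilon=6m/\log N$.
\end{proof}

\subsection{Digital images}

Systems of series and digital images are named in \cite{GZ} as directions for
extending the theory. Theorem~\ref{th:main} covers the former. For an $N\times N$
image $\bx$ and an $L'\times L''$ window, put $K'=N-L'+1$ and $K''=N-L''+1$. The
trajectory matrix is $(x_{l+k})$, where $l$ and $k$ run over rectangles in
$\mathbb Z^2$ of sizes $L'\times L''$ and $K'\times K''$. With these double
indices, the definitions of $\bA\ast\bB$, $g_\bA$ and $\kappa$ and the identity
\eqref{eq:norm} stay the same.

\begin{theorem}\label{th:image}
Consider stationary random fields whose covariance matrix $\Sig$ on the
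$N\times N$ square is non-singular.

(a) Every such field has a multi-window deconvolution with positive definite
factors and $\sum_j\kappa_j\le34N\log_2(2N)$.

(b) For every $N\ge3$ there is such a field for which \eqref{eq:cover}, with any
number of rectangular windows, implies $\sum_j\kappa_j\ge N-2$.
\end{theorem}

\begin{proof}
For (a), use the windows $2^j\times1$ and Theorem~\ref{th:main} with $d=N$.

For (b), put $M=(N^2-N)/2+1$. Consider the real polynomials in two variables with
exponents in a rectangle of $n$ cells. Reflection of the coefficients in the
centre of the rectangle splits this space into an even and an odd part, each of
dimension at most $\lceil n/2\rceil$. The reflection preserves the zeros on
$\spT^2$, so both parts of a polynomial vanish at each of its zeros there.

Choose $\zeta_1,\ldots,\zeta_M\in\spT^2$ so that, for each of these finitely many
even and odd spaces, a non-zero element vanishes at fewer of the points than the
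dimension of the space. Almost any choice will do, since the relevant
determinants do not vanish identically. Then a non-zero real polynomial on $n$
cells vanishes at no more than $(n-1)/2$ of the points $\zeta_i$.

Call a window proper if it is neither $1\times1$ nor $N\times N$. For a proper
window,
\[
 L'L''+K'K''=N^2+1-(L'-1)(K''-1)-(L''-1)(K'-1)\le N^2-N+2 .
\]
If $\bA,\bB\ne0$, then $g_\bA$ and $g_\bB$ dominate squared moduli of non-zero
real polynomials. So $g_\bA g_\bB$ vanishes at no more than $(N^2-N)/2<M$ of the
points $\zeta_i$.

Let $\bm\Gamma$ be the covariance matrix of the stationary field
$\sum_i\mathrm{Re}(\alpha_i\zeta_i^n)$, $n\in\mathbb Z^2$, where the real and
imaginary parts of the $\alpha_i$ are independent standard Gaussian variables. It
has rank at most $2M$, and
$\tr(\bm\Gamma(\bA\ast\bB))=\sum_ig_\bA(\zeta_i)g_\bB(\zeta_i)$. The set of pairs
$(\bA,\bB)$ with unit traces is compact. Hence there is $c>0$ such that
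\[
 \tr(\bm\Gamma(\bA\ast\bB))\ge c\,\tr(\bA\ast\bB)
\]
for all proper windows and all $\bA,\bB\succeq0$.

Take $\Sig=\bI+(N^2/c)\bm\Gamma$. By \eqref{eq:norm},
$\tr(\Sig(\bA\ast\bB))=\E\|\bZ\|_F^2\le N^2\kappa(\bA,\bB)$. For a proper window
this gives $\tr(\bA\ast\bB)\le\kappa(\bA,\bB)$. For the other two windows $\bZ$ is
a row or a column, and again
$\tr(\bA\ast\bB)\le\E\|\bZ\|_F^2\le\kappa(\bA,\bB)$. Taking traces in
\eqref{eq:cover}, we get $\sum_j\kappa_j\ge\tr\Sig^{-1}\ge N^2-2M=N-2$.
\end{proof}

\section{Conclusion}

The obstruction found in \cite{GZ} is tied to the use of a single window. With
the window lengths $1,2,4,\ldots$, the likelihood norm of every non-degenerate
stationary series, or system of series, is exactly a sum of squared matrix norms
for which low-rank approximation is given by the SVD. The noise levels can be
bounded in terms of the number of channels alone. For AR($p$) noise there are
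explicit banded weights with levels at most $p+3$.

In Gaussian noise with known covariance matrix, SSA with these weights is minimax
up to logarithmic factors, uniformly over all spectra. The logarithmic number of
windows is necessary for bounded noise levels even in white noise. For images,
the smallest attainable total noise level grows, in the worst case, like the side
of the image up to a logarithmic factor.

We have not determined the exact exponent in the trade-off between the number of
windows and the noise level. It would also be useful to describe the random
fields for which a polylogarithmic total noise level is attainable.

\end{document}
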